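# Asymptotically Bayes optimal hierarchical learning with a single Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each fixed dimension $n\ge2$ we construct one bounded, infinitely differentiable kernel whose hard margin Support Vector Machine is asymptotically Bayes optimal for polynomial rules of all orders at once. The inputs are standard Gaussian, and the noiseless teacher is a generic polynomial without constant term, of any degree $k$. As the number $\ell$ of examples grows, the machine disagrees with the Bayes classifier that knows $k$ with probability $o(1/\ell)$, while both have errors of order $1/\ell$. No learning rule improves on this by a constant factor on a set of teachers of positive measure. The kernel is artificial, and the result holds teacher by teacher, with no bound on the sample size needed.

## 1. Introduction

When a rule with finitely many parameters is learned from noiseless examples, the generalization error typically decreases like $1/\ell$. Good learning machines differ in the coefficient of this law. Distribution-free bounds for Support Vector Machines (SVMs), from the classical ones [3] to the recent sharp margin bound [4], are not designed to determine that coefficient. The Statistical Mechanics approach is.

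Risau-Gusman and Gordon [1], following Dietrich, Opper and Sompolinsky [2], applied this approach to the SVM with features $x_\nu$ and $a\,x_\nu x_\mu$. They found that a small normalizing factor $a$ produces *hierarchical learning*: the linear part of a rule is learned first, as if the quadratic features were almost absent. The benefit is temporary. For large training sets their equations give, for every fixed $a$ and even for a linear teacher,

$$\epsilon_g\simeq 0.500489\,\frac{1+\Delta}{\alpha},\qquad \alpha=\frac{\ell}{n},\quad \Delta=\frac{n+1}{2}.\tag{1}$$

In high dimension, a Bayes classifier that knows the rule to be linear has error $0.442/\alpha$ [5]. Equation (1) therefore contains two losses. The inflation $1+\Delta$ comes from carrying features that the rule does not use. The ratio $0.500/0.442$ comes from maximizing the margin instead of taking a vote in version space.

Earlier work attacks the second loss by changing the algorithm. Specially designed loss functions reach the Bayes error of the perceptron in the thermodynamic limit [6, 7, 8]. Tuned soft margin and logistic classifiers come close to it [8, 9], and Bayes point machines sample the version space directly [10]. All these methods are given the feature space in advance. The first loss is usually avoided by a separate step of model selection. With fixed kernels of infinite rank, the learning curves found in [11, 12] are power laws slower than $1/\ell$.

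Here we ask how far (1) can be improved by changing *only the features and their normalization*. We show that, in fixed dimension and for generic teachers, both losses can be removed. A single kernel, independent of the teacher, of its order and of $\ell$, makes the ordinary hard margin SVM reproduce the Bayes vote of the correct order. A matching lower bound shows that nothing more can be gained at leading order. We know of no earlier kernel with this property, even for linear teachers alone.

The construction pushes the normalization of [1] to infinitely many levels, and several of its ingredients have precedents. Linear programs can be recovered from quadratic ones with widely separated weights [13]. Hard linear programs have been encoded in specially built SVM data sets [14], whereas our data are random and only the kernel is designed. The emulation of algorithms by designed neural networks [15] is similar in spirit. Maximum entropy discrimination [16] obtains a distribution over classifiers from a convex program. Our lower bound adapts Le Cam's argument on superefficiency [17].

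Section 2 defines the model. Section 3 shows that a hierarchical normalization lets an SVM solve prescribed linear programs. Section 4 states the results and describes the programs that yield them. Sections 5 and 6 contain the discussion and the conclusion. The proofs are in the Appendix.

## 2. The Model

The dimension $n\ge2$ is fixed. The training inputs $x_1,\dots,x_\ell$ and the test input $x$ are independent, with standard Gaussian law $\gamma$ on $\mathbb R^n$. Let $V_k$ be the space of polynomials of degree at most $k$ without constant term, so that $V_2$ is spanned by the features of [1]. A *teacher of order $k$* is a polynomial $p\in V_k$ of degree $k$. It assigns the labels $y=\operatorname{sign}p(x)$.

The SVM with kernel $K$, without threshold, is the function $f$ of least norm in the Hilbert space of $K$ such that $y_if(x_i)\ge1$ for all $i$. Its generalization error is

$$\epsilon_g(p,\ell)=\mathbb P\big(y f(x)\le0\big),$$

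where the probability is over the training set and the test input. An event is *negligible* if it has probability $o(1/\ell)$.

Fix once and for all a point $x_0\ne0$. A teacher is *regular* if

1. $p(x_0)\neq0$;
2. $p$ is irreducible over $\mathbb R$;
3. $\inf_{\mathbb R^n}\,(|p|+|\nabla p|)>0$.

For $k=1$ only the first condition is a restriction. For every $k$, the elements of $V_k$ that are not regular teachers of order $k$ lie in a proper algebraic subset (Appendix A.3).

The *Bayes classifier of order $k$* starts from a centred nondegenerate Gaussian prior on $V_k$. It restricts the prior to the polynomials that classify the training set correctly, and outputs their majority vote, with ties broken at random. We denote its error by $\epsilon_B(p,\ell)$. Our statements hold for every choice of the prior covariance.

## 3. Hierarchical normalization

Let $\Phi_1,\Phi_2,\dots$ be blocks of features. Each is a finite, possibly empty, list of functions in $C_b^\infty$, the smooth functions that are bounded together with each of their derivatives. Normalizing factors $a_J>0$ define the kernel

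$$K(x,x')=\sum_J a_J^2\,\Phi_J(x)\cdot\Phi_J(x').\tag{2}$$

The SVM is then $f=\sum_J v_J\cdot\Phi_J$, where $v$ minimizes $\sum_J|v_J|^2/a_J^2$ under the margin constraints.

When the $a_J$ decrease very fast, the blocks are minimized one after another. To make this precise, suppose that the training set is separable with the first $J_*$ blocks, with $J_*$ minimal. For each $J$ define weights $v^J$ as follows. Set the blocks above $\max(J,J_*)$ to zero. Under the margin constraints, minimize successively $|v_{J_*}|,|v_{J_*-1}|,\dots,|v_{J+1}|$, and finally $\sum_{j\le J}|v_j|^2/a_j^2$. Each step has a unique solution for the weights it involves. Let $f^J$ be the resulting function. For $J\ge J_*$, it is simply the SVM built on the first $J$ blocks.

**Lemma 1.** *The $a_J$ can be chosen so that $K$ is bounded and $C^\infty$, and so that the following holds outside a negligible event depending only on the inputs. Take any labelling separable with finitely many blocks, and any $J\ge J_0=\lceil\frac12\log_2\ell\rceil$. Every nonzero coordinate of $v^J$ keeps its sign in $v^{J'}$ for all $J'\ge J$. If $f^J(x)\ne0$, then $f(x)$ has the sign of $f^J(x)$.*

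A *program of size $D$* consists of a bounded polytope $P$, with at most $D$ coordinates and at most $D$ defining inequalities, and a linear map $\theta\mapsto F_\theta\in C_b^\infty$. The first coordinate $t$ of $\theta$ is nonnegative on $P$ and is called the cost. A *solution* for a set of examples minimizes $t$ over the $\theta\in P$ that satisfy $y_iF_\theta(x_i)\ge1$ on these examples. Let $U_s$ be the open ball of radius $1/s$ around $x_0$.

**Proposition 1.** *For all large $s$, let $\Pi_s$ be a program of size at most $2^{s/10}$. There are a bounded $C^\infty$ kernel and disjoint balls $T_s\subset U_s$, with $\gamma(T_s)=2^{-s}$, that have the following property. Let the labels be given by any measurable rule equal to $+1$ near $x_0$, and let $S$ be the largest $s$ such that $T_s$ contains a training input. Then, outside a negligible event:*

*(a) $\frac12\log_2\ell\le S\le3\log_2\ell$.*

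*(b) If $\Pi_S$ is feasible for the examples outside $U_S$, it has a solution $\theta$ for them such that $f(x)>0$ when $x\in U_S$, and $f(x)$ has the sign of $F_\theta(x)$ when $x\notin U_S$ and $F_\theta(x)\neq0$.*

The idea is that examples near $x_0$ have a known label, so their margin constraints can serve as arbitrary linear inequalities. The rare balls $T_s$ act as a clock that switches from one program to the next.

The features are as follows. Level $s\ge s_0$, with $s_0$ large, has a weight vector $\theta_s$ for the coordinates of $\Pi_s$, and two scalar weights $e_s$ and $g_s$. Put $\Gamma_s=\sum_{r\ge s}g_r$. Let $\mathcal L_s$ be the list of these linear forms in the weights:

- $b\,\Gamma_s-c\cdot\theta_s$, for each inequality $c\cdot\theta\le b$ defining the polytope $P_s$ of $\Pi_s$;
- $\pm\Gamma_r$, $\pm e_r$, and plus or minus each coordinate of $\theta_r$, for all $s_0\le r<s$.

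There are at most $2^{s/8}$ forms. In the shell $Z_s=U_s\setminus U_{s+1}$, place $T_s$ and, for each $\lambda\in\mathcal L_s$, a ball of Gaussian measure $2^{-s/4}$, all disjoint. They fit because $Z_s$ contains a ball of radius of order $s^{-2}$.

Let $\psi_s$ and $\psi_\lambda$ be smooth versions of the indicators of these balls, supported inside them. Let $\chi_s$ be a smooth version of the indicator of $\mathbb R^n\setminus U_s$. The smoothing is confined to thin *layers* inside $Z_s$, of total measure at most $2^{-8s}$. The feature attached to a weight is its coefficient in

$$f=\sum_{s\ge s_0}\Big[g_s\chi_{s+1}+\chi_sF_{\theta_s}+\tfrac12\psi_s\,(e_s-\Gamma_s)+\sum_{\lambda\in\mathcal L_s}\psi_\lambda\,(\Gamma_s-e_s+\kappa_s\lambda)\Big].\tag{3}$$

The constants $\kappa_s>0$ are chosen small enough for two purposes. First, $|\kappa_s\lambda|\le1$ whenever all $\Gamma_r,e_r$ lie in $[0,1]$ and each $\theta_r$ is zero or in $P_r$. Second, the coefficient of any single weight in $\kappa_s\sum_\lambda\psi_\lambda\lambda$ has $C^s$ norm at most $2^{-s}$. This puts every feature in $C_b^\infty$.

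Level $s$ occupies the blocks $4s-3,\dots,4s$. They contain, in this order, the coordinates of $\theta_s$ other than the cost, the cost $t_s$, then $e_s$, then $g_s$. The kernel of Proposition 1 is (2), with the normalization of Lemma 1.

## 4. Results

**Theorem 1.** *For every $n\ge2$ and $x_0\neq0$ there is a bounded $C^\infty$ kernel on $\mathbb R^n$ with the following property. For every $k\ge1$ and every regular teacher $p$ of order $k$, the SVM and the Bayes classifier of order $k$ disagree on the test input with probability $o(1/\ell)$. Moreover, $\ell\,\epsilon_B(p,\ell)$ stays between two positive constants for large $\ell$. In particular,*

$$\lim_{\ell\to\infty}\frac{\epsilon_g(p,\ell)}{\epsilon_B(p,\ell)}=1 .$$

Below, $\epsilon_g$ refers to this kernel.

**Theorem 2.** *Let $\epsilon(p,\ell)$ be the error of any measurable learning rule, which may be randomized and may depend on $k$ and $\ell$. Then*

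$$\limsup_{\ell\to\infty}\frac{\epsilon(p,\ell)}{\epsilon_g(p,\ell)}\ge1\quad\text{for Lebesgue almost every }p\in V_k .$$

The first corollary can be compared directly with (1). The second shows that polynomial features suffice over any finite range of sample sizes.

**Corollary 1.** *For every linear teacher with $p(x_0)\ne0$, we have $\limsup_\ell \ell\,\epsilon_g(p,\ell)\le n$.*

**Corollary 2.** *For every $\ell_{\max}$ and $\varepsilon>0$ there is a finite list of polynomial features whose SVM has error at most $\epsilon_g(p,\ell)+\varepsilon$, for all teachers $p$ and all $\ell\le\ell_{\max}$.*

We now describe the programs to which Proposition 1 is applied. Put $\rho(x)=\exp(-\sqrt{1+|x|^2})$. For a polynomial $q$, write $\bar q=\rho q$ and $\|q\|=\sup|\bar q|$. Let $V_j^0=\{\delta\in V_j:\delta(x_0)=0\}$, with volume normalized so that its unit ball has volume one. On the homogeneous polynomials of each degree, fix a polyhedral norm $|\cdot|\ge\|\cdot\|$. The homogeneous part of degree $j$ of a polynomial $w$ is denoted by $w_j$.

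Let $m\ge2$ be an integer and $\omega=m^{-14}$. Tile a cube $[-R,R]^n$, with $R\ge m^{10}$, by cubes of side at most $m^{-10}$. These small cubes and the complement of the large one form the set $\mathcal B$ of *cells*. In each cell $b$ pick a point $z_b$ off the line $\mathbb Rx_0$, and write $q_b=\bar q(z_b)$. We take $R$ large enough and the tiling fine enough that

$$|\bar q(x)-q_b|\le\omega\|q\|\qquad(q\in V_m,\ x\in b).\tag{4}$$

Put $\eta=m^{-6}/|\mathcal B|$ and $\beta=\eta m^{-6}$. For $u\in\mathbb R^{\mathcal B}$ and $1\le j\le m$, define

$$\mathcal C_j(u)=\{\delta\in V_j^0:\ \|\delta\|\le1,\ |u_b-\delta_b|\le1\ \text{for all }b\},$$

$$G_j(u)=\int_{\mathcal C_j(u)}\exp\Big(-\eta\sum_b|u_b-\delta_b|\Big)\,d\delta .$$

The function $G_j$ takes values in $[0,1]$. It is continuous, because each $\delta\mapsto\delta_b$ is a nonzero functional. It is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [18]. Hence $-\log G_j$ is the supremum of its affine minorants. By compactness there is a maximum $\Psi_j\ge0$ of finitely many affine functions such that

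$$G_j\le e^{-\Psi_j}\le G_j+\beta\,m^{-8\dim V_m}\quad\text{on }[-2,2]^{\mathcal B}.\tag{5}$$

Let $\Lambda$ be $1/\omega$ times the largest of $1$ and the values of the $\Psi_j$ on this box. Let $A=\Lambda/\beta$.

At level $s$, put $W=2^s/m$ and $N=s^{14}$. Let $\zeta(x)\in\{\pm1\}^N$ list the first $N$ binary digits of the fractional part of the first coordinate of $x$. The variables of $\Pi_s$ are a polynomial $w\in V_m$ with $w(x_0)=W$ and $|w_j|\le W^2$, a vector $u\in[-2,2]^{\mathcal B}$, and a vector $\xi\in[-W,W]^N$. We write $|\xi|$ for the maximum norm. The output and the cost are

$$F(x)=\bar w(x)+u_{b(x)}+\xi\cdot\zeta(x)/N,\tag{6}$$

$$E=\sum_{j=1}^m\Big[A^{2j-1}|w_j|+A^{2j}\Big(\Psi_j(u)+\Lambda|\xi|+W^{-1/2}|w_j|-W^{1/4}\Big)_+\Big],\tag{7}$$

where $b(x)$ is the cell of $x$. The cost is convex and piecewise affine, so it is represented by a further coordinate $t$ with $E\le t\le\max E$. The step functions in (6) are smoothed on a set of Gaussian measure at most $2^{-8s}$.

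For fixed $m$, the size of this program is polynomial in $s$. We can therefore let $m=m(s)$ increase to infinity so slowly that, for large $s$, the size is at most $2^{s/10}$, $A\le s$, and $m(6s)\le m(s)+1$.

Each term has a simple role. If $F$ has margin one on the examples, every polynomial within distance one of $F$ classifies them correctly. So $G_j(u)$ measures a part of the version space of order $j$. Maximizing $G_j$ makes this part almost the whole version space, and the small exponent then pulls $F$ to the pointwise median, whose sign is the majority vote. The bracket in (7) switches $\Psi_j$ on when $w_j$ is of order $W$, and leaves it off when $w_j$ is bounded. The powers of $A$ let the highest active order prevail and keep all higher orders near zero. The vector $\xi$ only guarantees feasibility.

## 5. Discussion

For a linear teacher in dimension $n=50$, equation (1) predicts an error of about $663/\ell$ for the quadratic SVM. Corollary 1 gives asymptotically at most $50/\ell$, with a machine that also learns regular rules of every higher order optimally. The large-$n$ Bayes value would be about $22/\ell$. The constants $0.500489$ and $0.442$ are obtained by letting $n\to\infty$ before $\alpha\to\infty$. We quote them for comparison only, and no proof below depends on them or on Gaussian approximations of the features.

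Theorem 1 rules out a general form of (1). There is no lower bound, valid for all smooth bounded kernels as $\ell\to\infty$, that charges an SVM for the dimension of its feature space or keeps it a constant factor above the Bayes error. Any such bound must use further properties of the kernel.

Our kernel is a proof of possibility and is not meant for applications. It is not rotation invariant, and it vanishes at $x_0$. The balls $U_s$ have measure exponentially small in $n$, so we obtain nothing in the regime $\ell=\alpha n$. We claim no uniformity in the teacher. We also do not treat singular teachers, among them the purely quadratic ones of [1], whose decision surface is a cone. We leave open whether a rotation invariant kernel can have the same property, and whether it can set in at sample sizes polynomial in $n$.

## 6. Conclusion

In the quadratic SVM of [1], normalization postpones the cost of unused features but does not remove it. With infinitely many suitably designed and normalized blocks, the cost disappears at leading order. For Gaussian inputs in fixed dimension, one hard margin SVM asymptotically reproduces the Bayes vote of the correct order for every regular polynomial teacher. Outside a null set of teachers, no learning rule does better by a constant factor.

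## Appendix

### A.1. Proof of Lemma 1

Fix labelled inputs and $a_1,\dots,a_J$, and put $Q(v)=\sum_{j\le J}|v_j|^2/a_j^2$. The weights $v^J$ and $v^{J+1}$ agree above block $J+1$. On the polyhedron that remains, $v^J$ minimizes first $|v_{J+1}|$ and then $Q$, while $v^{J+1}$ minimizes $Q+|v_{J+1}|^2/a_{J+1}^2$. Hence

$$Q(v^{J+1})\le Q(v^J),\qquad |v^{J+1}_{J+1}|^2\le|v^J_{J+1}|^2+a_{J+1}^2Q(v^J).$$

By uniqueness, $v^{J+1}\to v^J$ as $a_{J+1}\to0$.

Given inputs have finitely many labellings. We can therefore choose $a_{J+1}$ so small that, for each $\ell\le4^J$, the following holds with probability at least $1-16^{-J}$, for all labellings at once. In passing from $J$ to $J+1$, every nonzero coordinate of $v^J$ changes by a fraction at most $2^{-J}$ of its value, and so does $f^J(x)$ if it is nonzero. We also require that $a_J\Phi_J$ have $C^J$ norm at most $2^{-J}$, which makes $K$ bounded and smooth.

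For given $\ell$, the failure probabilities over $J\ge J_0$ sum to $O(\ell^{-2})$. Since $\prod_{J\ge1}(1-2^{-J})>0$, it only remains to show that $f^J(x)\to f(x)$.

Let $v$ be the SVM weights. Their truncations, multiplied by factors tending to one, are feasible. So the Hilbert norm of $v^J$ tends to that of $v$. As $v$ is the point of least norm of a convex set containing $v^J$, we have $\|v^J-v\|_K^2\le\|v^J\|_K^2-\|v\|_K^2\to0$. ∎

### A.2. Proof of Proposition 1

Besides the event of Lemma 1, we discard five negligible events.

- Statement (a) fails. This has probability at most $e^{-\sqrt\ell/2}+2\ell^{-2}$.
- The ball of some form of level at most $3\log_2\ell$ contains no training input. There are polynomially many such balls, each of measure at least $\ell^{-3/4}$.
- A training or test input lies in one of the balls placed at a level above $24\log_2\ell$. These have total measure $O(\ell^{-3})$.
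- A training or test input lies in a layer of level at least $\frac12\log_2\ell$. These have total measure $O(\ell^{-4})$.
- No training input lies in $U_s$ for $s=\lceil24\log_2\ell\rceil+1$. This ball has measure of order $(\log\ell)^{-n}$.

For large $\ell$, all labels in $U_S$ are $+1$. Let $S'$ be the largest $s$ such that $Z_s$ contains a training input. Then $S'>24\log_2\ell$, and the inputs in $Z_{S'}$ lie in none of the placed balls. If $s\ge S$ and $\theta_r=0$ for all $r>s$, then (3) gives, at an input in $Z_s$,

$$f=\begin{cases}\Gamma_s&\text{outside the placed balls},\\ (\Gamma_s+e_s)/2&\text{in }T_s,\\ 2\Gamma_s-e_s+\kappa_s\lambda&\text{in the ball of }\lambda.\end{cases}\tag{8}$$

*A feasible point.* Let $\theta$ be any solution of $\Pi_S$. Set

$$g_{S'}=1,\qquad g_{S-1}=-1,\qquad e_S=1,\qquad \theta_S=\theta,\tag{9}$$

and set all other weights to zero. Then $\Gamma_s=1$ for $S\le s\le S'$, and $\Gamma_s=0$ otherwise. Outside $U_S$ we have $f=F_\theta$. In the shells $Z_S,\dots,Z_{S'}$, equation (8) and the choice of $\kappa_s$ give $f\ge1$. The only exceptions are the balls $T_s$ with $s>S$, where $f=\frac12$, and these contain no training input. So (9) satisfies all the margin constraints.

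*The weights $v^{J_0}$ have the form (9).* All blocks of level at least $S$ lie above $J_0$, so they are minimized one after another. Since (9) is feasible, the blocks above $g_{S'}$ vanish. An input in $Z_{S'}$ then forces $g_{S'}\ge1$, so $g_{S'}=1$. Feasibility of (9) next makes all blocks strictly between $e_S$ and $g_{S'}$ vanish.

The input in $T_S$ forces $e_S\ge1$, so $e_S=1$. By (8), the balls of level $S$ now impose $\lambda\ge0$ for every $\lambda\in\mathcal L_S$. This says that $\theta_S\in P_S$, and that $\Gamma_r$, $e_r$ and $\theta_r$ vanish for $r<S$. The remaining constraints are those of $\Pi_S$, and the next block to be minimized is its cost. Thus $v^{J_0}$ has the form (9) for some solution $\theta$.

*The test input.* Lemma 1 with $J=J_0$ proves (b) for $x\notin U_{S'+1}$. Suppose instead that $x\in Z_s$ with $s>S'$, and take $J=4s$. Then $v^J$ is the SVM built on the first $J$ blocks, and $f^J(x)=g_s$.

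The features of $g_s$ and $g_{S'}$ coincide on the training inputs. Indeed, $\chi_{s+1}=\chi_{S'+1}=1$ there, and the occupied balls involve these two weights only through sums $\Gamma_r$ with $r<S'$. The expansion of $v^J$ in support vectors therefore gives $g_s/a_{4s}^2=g_{S'}/a_{4S'}^2$. By Lemma 1 we have $g_{S'}>0$ in $v^J$. Hence $f^J(x)>0$, and so $f(x)>0$. ∎

### A.3. Regular teachers and their version space

We first check that regular teachers are generic. For $k\ge2$, let $P(x,t)=t^kp(x/t)$. The $p\in V_k$ for which $P$ has a nonzero complex critical point form an algebraic set. It is proper, since it does not contain $x^{(1)}+\sum_\nu (x^{(\nu)})^k$, where $x^{(\nu)}$ are the coordinates of $x$.

Outside this set, $P$ is irreducible, because two factors would have a common projective zero, which would be critical. Moreover, homogeneity and Euler's identity give

$$c(1+|x|)^{k-1}\le|\nabla P(x,1)|\le k|p|+(1+|x|)|\nabla p|,$$

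which implies condition 3.

From now on, $p$ is a regular teacher of order $k$. Reversing all labels reverses both classifiers, so we may assume $p(x_0)=1$. Constants $c,C>0$ may depend on $n$, $x_0$ and $p$, but not on $\ell$, $s$ or $m$. We always take $\ell$ large.

**Lemma 2.** *Let $Q$ be an axis-parallel cube of side $h\le1$. If the supremum norm and the Lipschitz constant of a function $q$ on $Q$ are below a small constant, then $\operatorname{vol}\{x\in Q:|p+q|\le t\}\le Cth^{n-1}$ for all $t>0$.*

*Proof.* This is trivial when $t$ exceeds a constant. For small $t$, condition 3 shows that at each point of the set some partial derivative satisfies $|\partial_\nu p|\ge c$. On a line parallel to axis $\nu$, this inequality defines at most $2k$ intervals. On each of them, $p+q$ is monotone with slope at least $c/2$. Integrate over the lines and sum over $\nu$. ∎

Take $q=0$ and sum over cubes, using the fast decay of the Gaussian density compared with $\rho$. For all $t>0$, $R\ge1$ and $b\in\mathcal B$ we obtain

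$$\gamma\{|\bar p|\le t\}\le Ct,\qquad \gamma\big(\{|\bar p|\le t\}\setminus[-R,R]^n\big)\le \frac{Ct}{R},\qquad \gamma\big(b\cap\{|\bar p|\le t\}\big)\le Cm^{-10}t.\tag{10}$$

The origin is a nonsingular zero of $p$. If an irreducible real polynomial has a nonsingular real zero, it divides every polynomial that vanishes on its real zero set [19, Theorem 4.5.1]. Hence no nonzero $\delta\in V_k^0$ vanishes on all the zeros of $p$.

Put $d=\dim V_k^0\ge1$. We can choose $d$ zeros of $p$ at which evaluation is injective on $V_k^0$. Around them we choose small balls $B_1,\dots,B_d$, away from $x_0$, with the following property: for every nonzero $\delta\in V_k^0$, there is a ball on which $\bar\delta$ has constant sign and $|\bar\delta|\ge c\|\delta\|$.

Let $\tau$ be the least $t$ such that each $B_j$ contains training inputs of both labels with $|\bar p|\le t$. The gradient of $p$ does not vanish at its zeros, so $\mathbb P(\ell\tau>t)\le Ce^{-ct}$ for $t\le\ell$. We discard the negligible event $\ell\tau>\log^2\ell$. Expectations are always restricted to the events not discarded.

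Looking at an input whose label is opposite to the sign of $\bar\delta$ on the appropriate ball, we get, for $\delta\in V_k^0$ and $t\ge0$,

$$y_i(\bar p+\bar\delta)(x_i)\ge-t\ \text{ for all inputs in }\textstyle\bigcup_jB_j\quad\Longrightarrow\quad\|\delta\|\le C(\tau+t).\tag{11}$$

Define the version space

$$\mathcal V=\{\delta\in V_k^0:\ y_i(p+\delta)(x_i)\ge0\text{ for all }i\}.$$

It is convex and lies in the ball of radius $C\tau$. It contains the ball of radius $\mu=\min_i|\bar p(x_i)|$, and (10) gives $\mathbb P(\ell\mu\le t)\le Ct$.

Every nonzero $q\in V_k$ with $y_iq(x_i)\ge0$ for all $i$ has $q(x_0)>0$. Otherwise all positive multiples of $q-q(x_0)p$ would lie in the bounded set $\mathcal V$, and $q$ would be a nonpositive multiple of $p$. So the consistent polynomials form the cone over $p+\mathcal V$.

Let $M(x)$ be the median of $\delta(x)$ for $\delta$ uniform in $\mathcal V$, and put $\bar M=\rho M$. Then $|\bar M|\le C\tau$, and on each fixed cube $M$ is Lipschitz with constant $O(\tau)$. If $D$ is at least the diameter of $\mathcal V$, then

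$$\mathbb P_\delta\big(\pm(\bar\delta(x)-\bar M(x))\ge t\big)\le2^{-1-t/D}\qquad(t>0).\tag{12}$$

Indeed, unless $\bar\delta(x)$ is constant, this probability is a log-concave function of $t$ that equals $1$ at $-D$ and $\frac12$ at $0$. We call $\operatorname{sign}(p+M)$ the *median classifier*.

**Lemma 3.** *(a) If $\Theta\ge0$ depends on the training set and $\mathbb E\Theta\to0$, the event $|\bar p(x)+\bar M(x)|\le\Theta/\ell$ is negligible.*

*(b) Consider a prior whose radial projection on $p+V_k^0$ has a density $\pi$, with $p$ a Lebesgue point of $\pi$ and $\pi(p)>0$. Its Bayes vote agrees with the median classifier outside a negligible event.*

*(c) The error of the median classifier lies between $c/\ell$ and $C/\ell$.*

*Proof.* (a) Fix the training set. The event implies $|\bar p(x)|\le\Theta/\ell+C\tau$. By (10), its part outside $[-R,R]^n$ has measure at most $C(\Theta+\ell\tau)/(R\ell)$. By Lemma 2 with $q=M$, its part inside has measure at most $C_R\Theta/\ell$. Take expectations, let $\ell\to\infty$, and then let $R\to\infty$.

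(b) Let $\vartheta$ be the total variation distance between the posterior and the uniform law on $\mathcal V$. Then

$$\vartheta\le\frac{1}{\pi(p)\,\mu^d}\int_{\|\delta\|\le C\tau}|\pi(p+\delta)-\pi(p)|\,d\delta=\frac{o(\tau^d)}{\mu^d}.$$

Since $\tau/\mu$ is bounded in probability, $\vartheta\to0$ in probability. Take $D=C\tau$. The vote agrees with the median classifier wherever $|\bar p+\bar M|>4\vartheta D$. For $\vartheta\le\frac14$ this follows from (12), and for $\vartheta>\frac14$ the whole version space is unanimous there. Apply (a) with $\Theta=4\vartheta\ell D$.

(c) An error requires $|\bar p(x)|\le C\tau$, so (10) gives the upper bound.

For the lower bound, pick a zero $z$ of $p$ and $\delta^*\in V_k^0$ with $\delta^*(z)>0$. Fix a small $\varepsilon>0$, and let $B$ be the ball of radius $\varepsilon$ around $z$. Require that:

- no input lies where $p$ and $p+\delta^*/\ell$ have different signs;
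- each $B_j$ contains inputs of both labels with $\|\delta^*\|<\ell|\bar p|\le2\|\delta^*\|$;
- $B$ contains an input with $0<p\le\varepsilon/\ell$.

We ask that one set of measure $O(1/\ell)$ be missed, and that finitely many sets disjoint from it, each of measure of order $1/\ell$, be hit. This has probability bounded away from zero.

On this event $\delta^*/\ell\in\mathcal V$ and $\tau\le C/\ell$. So for $x\in B$, the maximum of $\delta(x)$ over $\mathcal V$ is at least $c/\ell$ and its minimum is at least $-C\varepsilon/\ell$, with $c$ and $C$ independent of $\varepsilon$. Contracting $\mathcal V$ by the factor $2^{-1/d}$ towards a maximizer keeps half its volume. Hence

$$M(x)\ge(1-2^{-1/d})\max+2^{-1/d}\min\ge c'/\ell$$

if $\varepsilon$ is small. All points of $B$ with $-c'/\ell<p<0$ are then misclassified, and they have measure of order $1/\ell$. ∎

### A.4. The SVM agrees with the median classifier

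Apply Proposition 1 to the programs of Section 4. Almost surely the inputs are distinct and differ from $0$ and $x_0$. The polynomial features of a high level then interpolate arbitrary values on them. So the Gram matrix is almost surely positive definite, and the SVM always exists.

**Lemma 4.** *Outside a negligible event, $f(x)$ is nonzero and has the sign of $p(x)+M(x)$.*

*Proof.* On $U_S$ we have $p+M>0$. By Proposition 1, it suffices to show that $\Pi_S$ is feasible and to prove the claim for the output $F$ of an arbitrary solution. All parameters now refer to level $S$. Since $m(6s)\le m(s)+1$, the number $m$ takes one of two consecutive deterministic values, which tend to infinity with $\ell$. We discard the event that a training or test input lies where (6) was smoothed.

**Step 1: feasibility.** Put

$$Y=\ell\,2^{-S},\qquad L=\ell/W=mY,\qquad \mathcal N=\sup_{t\ge1}\frac{\#\{i:|\bar p(x_i)|\le t/\ell\}}{t}.$$

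From the definition of $S$, we have $\mathbb P(Y<t)\le2t$, and $\mathbb P(Y>t)\le e^{-t/2}$ for $t\le\sqrt\ell$. By (10) and binomial tail bounds at dyadic $t$, the variable $\mathcal N$ has exponential tails uniformly in $\ell$. Hence $\Xi=1+Y+\ell\tau+\mathcal N$ has bounded moments of all orders, and we may discard the event $\Xi>\log^2\ell$.

Call a training input *close* if $W|\bar p(x_i)|\le5$. The number of close inputs satisfies

$$n_c\le\mathcal N(1+5L)\le C\,\Xi(1+L)\le C\log^5\ell .$$

The fractional part of a Gaussian variable has a bounded density. By Hoeffding's inequality, two inputs therefore satisfy $|\zeta(x_i)\cdot\zeta(x_j)|>Ns^{-6}$ at level $s$ with probability at most $Ce^{-s^2/2}$. We discard this event for all pairs and all levels allowed by Proposition 1(a).

Take $w=Wp$, $u^\circ=0$ and $\xi^\circ=2\sum_{i\text{ close}}y_i\zeta(x_i)$. The last term of (6) then equals $2y_i$ at close inputs and $0$ at the others, up to an error $2n_cS^{-6}\le1$. So this point is feasible, and $|\xi^\circ|\le2n_c$.

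**Step 2: a bound for every solution.** Let $(w,u,\xi)$ be a solution. Compare it with any feasible point $(Wp,u^\circ,\xi^\circ)$ such that $|\xi^\circ|\le C\log^5\ell$. Put $H=\sum_{j>k}|w_j|$ and $w_>=\sum_{j>k}w_j$, and decompose

$$w=Wp+\delta^0+q,\qquad q=w_>-w_>(x_0)\,p .$$

Then $\delta^0\in V_k^0$ and $\|q\|\le CH$. The margin constraints and (11) give

$$X:=\|\delta^0\|+H\le C\,(1+W\tau+H+|\xi|).\tag{13}$$

For $j\le k$ we have $\big||w_j|-W|p_j|\big|\le CX$.

Recall that $\Lambda\le A\le S$, while $W\ge\sqrt\ell/S$. So $W^{1/2}\ge A$. At the comparison point, the brackets in (7) are negative for $j>k$, and the bracket is positive for $j=k$. In passing from that point to the solution, the terms of (7) change as follows.

- The terms with $j>k$ together increase by at least $A^{2k+1}H$.
- The term $j=k$ increases by at least $A^{2k}\big(\Psi_k(u)-\Psi_k(u^\circ)+\Lambda|\xi|-\Lambda|\xi^\circ|-CX/A\big)$.
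- Each term with $j<k$ decreases by at most $A^{2k-2}\big(\Lambda+\Lambda|\xi^\circ|+CX\big)$.

The total change is not positive. Divide by $A^{2k}$, insert (13), and use $A\to\infty$ and $1/A\le\Lambda/A=\beta$. This gives

$$\tfrac12AH+\tfrac12\Lambda|\xi|+\Psi_k(u)-\Psi_k(u^\circ)\le2\Lambda|\xi^\circ|+C\beta(1+W\tau).\tag{14}$$

Since $0\le\Psi_k\le\omega\Lambda$ and $1/\Lambda\le\omega$, it follows that

$$H+|\xi|\le4|\xi^\circ|+C\omega(1+W\tau),\qquad |F-W\bar p|\le C(1+|\xi^\circ|+W\tau).\tag{15}$$

With the comparison point of Step 1, we obtain the rough bound

$$\ell\,\big|F/W-\bar p-\bar M\big|\le C\,\Xi\,(1+L)^2 .\tag{16}$$

**Step 3: a good event.** Let $c_0\le1$ be so small that $W\tau\le c_0$ puts $\mathcal W=W\mathcal V$ inside the ball of radius $\frac14$. Let $\mathcal G$ be the event that

1. $W\tau\le c_0$;
2. $L\le m^2$;
3. $r:=W\mu\ge m^{-8}$;
4. no cell contains two close inputs.

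Condition 1 fails when $\ell\tau>c_0mY$, which has probability tending to zero. In that case $L\le\ell\tau/c_0$, so the right side of (16) is at most $C\Xi^3$.

Condition 2 fails with probability at most $Ce^{-cm}$. By (10), condition 2 holds and condition 3 fails with probability at most $Cm^{-6}$. Likewise, condition 2 holds and condition 4 fails with probability at most

$$C\ell^2\cdot\frac{m^2}{\ell}\cdot\frac{m^{-10}m^2}{\ell}=Cm^{-6}.$$

The right side of (16) is always at most $Cm^2\Xi^3$. By the Cauchy–Schwarz inequality, its expectation over the complement of $\mathcal G$ tends to zero. By Lemma 3(a), that complement contributes a negligible event. From now on we work on $\mathcal G$.

**Step 4: the solution captures the version space.** Every input has $W|\bar p(x_i)|\ge r$. Convex combination therefore gives, for $\delta\in V_k^0$ and $0\le t<r$,

$$\begin{aligned}\delta\in(1-t/r)\mathcal W&\ \Longrightarrow\ y_i(W\bar p+\bar\delta)(x_i)\ge t\ \text{ for all }i,\\ y_i(W\bar p+\bar\delta)(x_i)\ge-t\ \text{ for all }i&\ \Longrightarrow\ \delta\in(1+t/r)\mathcal W.\end{aligned}\tag{17}$$

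Also $\omega/r\le m^{-6}$ and $\operatorname{vol}\mathcal W\ge m^{-8d}$.

We choose a new comparison point, with $\xi^\circ=0$. Put $u^\circ_b=y_i(1-W|\bar p(x_i)|)_+$ if $b$ contains the close input $x_i$, and $u_b^\circ=0$ otherwise. This point is feasible, by condition 4.

If $\delta\in(1-\omega/r)\mathcal W$ and $u_b^\circ\ne0$, then (4) and (17) give $y_i\delta_b\ge-W|\bar p(x_i)|$. Hence $-\frac14\le y_i(u_b^\circ-\delta_b)\le1$. So $\mathcal C_k(u^\circ)$ contains $(1-\omega/r)\mathcal W$. The exponent in the definition of $G_k$ is at most $m^{-6}$ in absolute value, and therefore

$$G_k(u^\circ)\ge(1-Cm^{-6})\operatorname{vol}\mathcal W.$$

Now (13), (14) and (15) give

$$H+|\xi|\le C\omega,\qquad\|\delta^0\|\le C,\qquad\Psi_k(u)\le\Psi_k(u^\circ)+C\beta .$$

By (5), it follows that

$$\operatorname{vol}\mathcal C_k(u)\ge G_k(u)\ge(1-Cm^{-6})\operatorname{vol}\mathcal W.\tag{18}$$

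Let $\delta\in\mathcal C_k(u)$. At inputs outside $U_S$, the margin constraints and (4) give $y_i(W\bar p+\bar\delta^0+\bar\delta)(x_i)\ge-C\omega$. Inside $U_S$ the same holds because $W\bar p$ is large. By (17),

$$\delta^0+\mathcal C_k(u)\subset(1+Cm^{-6})\,\mathcal W.\tag{19}$$

In particular, $\|\delta^0\|\le\frac32$ and $\mathcal C_k(u)$ has diameter at most one.

**Step 5: the solution is the median.** Let $b$ be a cell with no close input. Let $\mathbb E_b$ denote expectation for the law on $\mathcal C_k(u)$ with density proportional to $\exp(-\eta\sum_{b'\ne b}|u_{b'}-\delta_{b'}|)$. By (18) and (19), the translate of this law by $\delta^0$ is within $Cm^{-6}$ of the uniform law on $\mathcal W$ in total variation.

Let $u'$ be obtained from $u$ by replacing $u_b$ with the median of $\delta_b$ under this law. Then $|u_b'|\le1$, and $\mathcal C_k(u')\supset\mathcal C_k(u)$ by the bound on the diameter. The point $(w,u',\xi)$ is feasible, since the inputs in $b$ keep margin at least $5-\frac32-1-C\omega$.

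For both $u$ and $u'$, the brackets in (7) are negative for $j>k$, and the bracket is positive for $j=k$. Optimality therefore gives

$$\Psi_k(u)\le\Psi_k(u')+k\Lambda/A^2\le\Psi_k(u')+C\beta .$$

With (5) and (18), this yields $G_k(u)\ge(1-C\beta)G_k(u')$. Since $\mathcal C_k(u')\supset\mathcal C_k(u)$, we get

$$\mathbb E_b\,e^{-\eta|u_b-\delta_b|}\ge(1-C\beta)\,\mathbb E_b\,e^{-\eta|u_b'-\delta_b|}.$$

Both absolute values are at most one. Expanding the exponentials,

$$\mathbb E_b|u_b-\delta_b|\le\mathbb E_b|u'_b-\delta_b|+\eta+C\beta/\eta\le\min_t\mathbb E_b|t-\delta_b|+Cm^{-6}.$$

Put $t_1=u_b+\delta^0_b$ and $t_2=W\bar M(z_b)$. Both are bounded by an absolute constant. Passing to the uniform law on $\mathcal W$, we obtain

$$\mathbb E|t_1-\delta_b|-\mathbb E|t_2-\delta_b|\le Cm^{-6}.$$

By (12), rescaled by $W$ and with diameter bound one, the left side is at least $\int_0^{|t_1-t_2|}(1-2^{-t})\,dt\ge c|t_1-t_2|^2$. So $|t_1-t_2|\le Cm^{-3}$.

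On the cell $b$, inequality (4) gives $F-W\bar p=t_1+O(\omega)$ and $W\bar M=t_2+O(\omega)$. Hence, on $b$,

$$\ell\,\big|F/W-\bar p-\bar M\big|\le CLm^{-3}\le C/m .$$

By Lemma 3(a), all the cells without close inputs together contribute a negligible event.

**Step 6: the remaining cells.** At most $n_c\le C\Xi m^2$ cells contain a close input. On $\mathcal G$, both $F-W\bar p$ and $W\bar M$ are bounded by $C$. A disagreement therefore requires $|\bar p|\le C/W\le Cm^2/\ell$. By (10), these cells contribute at most $C\,\Xi\,m^{-6}/\ell$, whose expectation is $o(1/\ell)$. ∎

### A.5. Proofs of the theorems and corollaries

*Theorem 1.* The radial projection of a nondegenerate Gaussian prior has a continuous positive density. By Lemma 3(b) and Lemma 4, the Bayes classifier and the SVM both agree with the median classifier outside a negligible event. Lemma 3(c) gives the order of their errors. ∎

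*Theorem 2.* Suppose that the claim fails. The errors are invariant under positive scaling of $p$, so it fails on a set of positive measure in one of the hyperplanes $p(x_0)=\pm1$. By Theorem 1, we can find in this hyperplane a bounded set $\Sigma$ of regular teachers, of positive measure $|\Sigma|$, and constants $\varepsilon>0$ and $\ell_0$, such that

$$\epsilon(p,\ell)\le\epsilon_g(p,\ell)-\varepsilon/\ell,\qquad\epsilon_g(p,\ell)\le1/(\varepsilon\ell)\qquad(p\in\Sigma,\ \ell\ge\ell_0).$$

Let $\epsilon_\Sigma$ be the error of the Bayes vote for the uniform prior on $\Sigma$. This vote minimizes the error averaged over $\Sigma$, so

$$\int_\Sigma\ell\,(\epsilon_\Sigma-\epsilon_g)\,dp\le-\varepsilon|\Sigma|\qquad(\ell\ge\ell_0).$$

Almost every point of $\Sigma$ is a density point. At such a point the integrand tends to zero, by Lemma 3(b) and Lemma 4. The integrand is also bounded below by $-1/\varepsilon$. This contradicts Fatou's lemma. ∎

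*Corollary 1.* Take the isotropic prior on $V_1$. By rotation invariance, neither $\epsilon_B$ nor the error of the linear SVM depends on the teacher. So $\epsilon_B$ is at most the error of the linear SVM. Among $\ell+1$ examples at most $n$ are essential support vectors, so the leave-one-out argument [3] bounds that error by $n/(\ell+1)$. Now apply Theorem 1. ∎

*Corollary 2.* Truncate (2) to finitely many blocks, and approximate each remaining feature by a polynomial in $L^2(\gamma)$. As the approximation improves, the kernel values at $\ell+1$ random inputs converge in probability. The limiting Gram matrix is almost surely positive definite, and at such a matrix the SVM output is continuous in the kernel values. The output at $x$ thus converges in probability, simultaneously for the finitely many labellings and for all $\ell\le\ell_{\max}$. With probability tending to one, every nonzero output keeps its sign. Zero outputs were already counted as errors in $\epsilon_g$. ∎
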